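# Additional Variables versus Degree in Perspective Reformulations of Quadratic Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex hull of a separable quadratic set with $n$ indicator variables has a quadratic description with $n$ additional variables, and a description of degree $n+1$ with none. We ask what lies between them. We consider exact formulations with $k$ additional variables and finitely many polynomial inequalities of degree at most $D$. The solution set must be convex, but the polynomials need not be. For positive costs and distinct lower and upper bounds, we show that such a formulation exists if and only if $(k+1)(D-1)\ge n$.

We then consider one indicator variable that switches between two strictly convex quadratic functions on $\mathbb R^n$, $n\ge2$. The standard hull formulation uses $n+1$ additional variables. We give a second-order cone formulation with $\lceil 2\sqrt{n-1}\,\rceil-1$. When the two Hessians have distinct generalized eigenvalues, we prove that this number is optimal and determine all feasible pairs $(k,D)$. For two ellipsoids satisfying the same condition, the optimal number in degree two is $(2+o(1))\sqrt n$. For three generic strictly convex quadratics it is at least $\lfloor n/2\rfloor$.

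**Key words.** Mixed-integer nonlinear programming – perspective functions – extended formulations – second-order cone programming

## 1. Introduction

A standard way to strengthen a mixed integer nonlinear program is to replace a simple substructure by its convex hull. The hull is usually written with perspective functions and additional continuous variables. These variables enlarge every relaxation that is solved, and considerable effort has gone into removing them [14, 18]. In this paper we determine, for some basic quadratic sets, how many of them are needed.

Our starting point is the set

$$Q=\Big\{(w,x,z)\in\mathbb R\times\mathbb R^n\times\{0,1\}^n:\ w\ge\sum_{i=1}^n q_ix_i^2,\quad l_iz_i\le x_i\le u_iz_i\ \ \forall i\Big\},$$

where we assume $q_i>0$ and $0\le l_i<u_i$. Günlük and Linderoth [12] describe $\operatorname{conv}(Q)$ in two ways. One description has $n$ additional variables and degree two. The other has no additional variables, degree $n+1$, and exponentially many inequalities. They also describe the hull of a point and a convex set in the original space, and remark on the difficulty of doing so for more general unions. This suggests a question: *if the degree of the inequalities is limited, how many additional variables does the hull require?*

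**Definition 1.** Let $k\ge0$ and $D\ge2$. A *$(k,D)$-formulation* of a convex set $K$ is a finite system of polynomial inequalities $g_j(v,y)\ge0$ of degree at most $D$, with $y\in\mathbb R^k$, whose solution set $P$ is convex and satisfies $\operatorname{proj}_v(P)=K$.

The number of inequalities is unrestricted, and an individual inequality need not define a convex set. Second-order cone (SOC) formulations have $D=2$. Formulations by linear matrix inequalities of order at most $D$ are included through their principal minors. Indicator variables always count among the original variables $v$.

We show that $\operatorname{conv}(Q)$ has a $(k,D)$-formulation exactly when $n\le(k+1)(D-1)$. The answer is quite different when a single indicator variable chooses between two strictly convex quadratic functions on $\mathbb R^n$. Let

$$\phi(k,D)=1+\max\big\{(r+1)\big(s(D-1)-1\big):\ r,s\in\mathbb Z,\ r\ge0,\ s\ge1,\ r+s=k+1\big\}.\tag{1}$$

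In particular, $\phi(k,2)=1+\lfloor (k+1)^2/4\rfloor$. We show that the hull of this second set has a $(k,D)$-formulation whenever $n\le\phi(k,D)$. The condition is also necessary if the two Hessians have distinct generalized eigenvalues. For example, when $n=101$ the formulation of Ceria and Soares [4] has 102 additional variables, whereas 19 suffice for an SOC formulation and, for distinct eigenvalues, 18 do not.

The closest earlier result is due to Conforti, Di Summa and Faenza [5]. They show that a polynomial-size linear formulation of the hull of two polytopes in $\mathbb R^n$ may need $\Omega(n)$ additional variables. To our knowledge, neither a sublinear number of variables for two general quadratics nor the lower bounds proved here have appeared before.

Section 2 treats $Q$ and develops the main tool. Section 3 treats two quadratic functions and two ellipsoids. Section 4 shows that the square-root saving does not extend to three functions. We discuss earlier work in Section 5 and applications in Section 6, and conclude in Section 7.

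## 2. A Separable Quadratic Set

### 2.1. Formulations of Intermediate Degree

By [12, Section 2], $\operatorname{conv}(Q)$ is described by

$$0\le z_i\le1,\qquad l_iz_i\le x_i\le u_iz_i\qquad(i=1,\dots,n)\tag{2}$$

together with $w\ge\sum_iq_ix_i^2/z_i$, where $0/0=0$.

**Lemma 1.** *If $(k+1)(D-1)\ge n$, then $\operatorname{conv}(Q)$ has a $(k,D)$-formulation with $n$ nonlinear inequalities.*

*Proof.* Partition $\{1,\dots,n\}$ into at most $k+1$ groups $N$, each of size at most $D-1$. Write $w=\sum_Nw_N$, which takes at most $k$ new variables. For $S\subseteq N$ let

$$\Pi_S=w_N\prod_{i\in S}z_i-\sum_{i\in S}q_ix_i^2\prod_{j\in S\setminus\{i\}}z_j .$$

Impose (2) and, for each group,

$$w_N\ge0,\qquad \sum_{S\subseteq N,\ |S|=h}\Pi_S\ge0\quad(h=1,\dots,|N|).\tag{3}$$

These inequalities have degree at most $D$.

Let $N^+=\{i\in N:z_i>0\}$. By (2), $z_i=0$ implies $x_i=0$, so $\Pi_S=0$ unless $S\subseteq N^+$. If $w_N\ge\sum_{i\in N}q_ix_i^2/z_i$, then every $\Pi_S$ is nonnegative and (3) holds. Conversely, (3) implies $\Pi_{N^+}\ge0$, which is this same inequality. The solution set is therefore convex and projects onto $\operatorname{conv}(Q)$. ∎

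For $k=0$, the inequalities $\Pi_S\ge0$ are those of [12], where it is shown that none can be dropped in general. Lemma 1 shows that they can nevertheless be aggregated.

### 2.2. Multipliers for Convex Formulations

Our lower bounds use Lagrange multipliers. Definition 1 includes no constraint qualification, so we first show that convexity provides a substitute.

We work in homogeneous coordinates. After adding one redundant coordinate, each set $K$ that we consider is a full-dimensional subset of a hyperplane $\{v\in\mathbb R^m:\ell(v)=1\}$, with $\ell$ linear. Fix a $(k,D)$-formulation $P$ of $K$.

If $P$ is not full-dimensional in $\{\ell=1\}\times\mathbb R^k$, then some $y_i$ is an affine function of the other variables on $P$ and can be eliminated. Our lower bounds are monotone in $k$, so we may assume that $P$ is full-dimensional. Use $\ell$ to homogenize each $g_j$ to a form of degree $D$, and discard zero forms. Then

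$$\hat P=\{p\in\mathbb R^{m+k}:\ \ell(p)>0,\ g_j(p)\ge0\ \ \forall j\}$$

is a convex cone with nonempty interior. Let $o_j(p)$ be the order of vanishing of $g_j$ at $p$.

**Lemma 2.** *Suppose that $\hat\nu^Tp'\ge0$ for all $p'\in\hat P$, with equality at $p\in\hat P$. Then $\hat\nu$ is in the linear span of the vectors $\nabla(\partial^\gamma g_j)(p)$, where $o_j(p)\ge1$ and $\partial^\gamma$ ranges over the partial derivatives of order $o_j(p)-1$.*

*Proof.* Let $h_j(e)$ be the lowest-degree nonzero homogeneous part of $g_j(p+e)$. Let $u$ be orthogonal to all the listed vectors. Then the derivative of each $h_j$ in the direction $u$ is identically zero, so $h_j(e+\theta u)=h_j(e)$ for all $e$ and $\theta$.

As $\hat P$ has nonempty interior, we can choose $e$ with $p+e\in\hat P$ and $h_j(e)\ne0$ for all $j$. By convexity, $g_j(p+\varepsilon e)\ge0$ for $0\le\varepsilon\le1$. Hence $h_j(e)>0$.

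For each real $\theta$ it follows that $p+\varepsilon(e+\theta u)\in\hat P$ for small $\varepsilon>0$. Thus $\hat\nu^T(e+\theta u)\ge0$ for all $\theta$, and so $\hat\nu^Tu=0$. ∎

**Definition 2.** A *family of supports* of $K$ consists of a nonempty open box $A$ and semialgebraic $C^2$ maps $v_0,\dots,v_T:A\to K$ and $\nu:A\to\mathbb R^m\setminus\{0\}$. For each $a\in A$, the inequality $\nu(a)^Tv\ge0$ must be valid for $K$ and tight at every $v_\tau(a)$.

We write $\hat\nu(a)=(\nu(a),0)\in\mathbb R^{m+k}$. The symbol $\partial_\alpha$ denotes the derivative with respect to $a$ in the direction $\alpha$.

**Lemma 3.** *Given a family of supports, there are a nonempty open box $A'\subseteq A$, $C^2$ maps $c_\tau:A'\to P$ projecting to $v_\tau$, and forms $G_1,\dots,G_s$ of degree $D$, with $s\ge1$, that have the following properties. Let*

$$p(a,t)=\sum_{\tau=0}^Tt_\tau c_\tau(a),\qquad t\in\mathbb R^{T+1},$$

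*and let $J(a,t)$ be the Jacobian of $G=(G_1,\dots,G_s)$ at $p(a,t)$. Then, for every $a\in A'$:*

*(i) $G(p(a,t))=0$ for all $t$. Consequently $J(a,t)c_\tau(a)=0$ and $J(a,t)\partial_\alpha p(a,t)=0$.*

*(ii) $J(a,t)$ has rank $s$ for some $t>0$. Whenever it has rank $s$, its row space contains $\hat\nu(a)$.*

*(iii) If $D=2$, then $J(a,t)\partial_\alpha c_\tau(a)=0$ for all $t$, $\alpha$ and $\tau$.*

*Moreover, $c_\tau$ depends only on the coordinates of $a$ on which $v_\tau$ depends.*

*Proof.* A semialgebraic family of nonempty sets indexed by an open box has a semialgebraic selection, which is $C^2$ on a dense open subset [7, Chapters 6 and 7]. Apply this to the fibers of $P$ over $v_\tau(a)$, using only the relevant coordinates of $a$. After shrinking $A$, we obtain the maps $c_\tau$. By convexity $p(a,t)\in\hat P$ for $t>0$, and $\hat\nu(a)^Tp(a,t)=0$.

Choose $(a,t)$ with $t>0$ minimizing $\sum_jo_j(p(a,t))$. Each $o_j$ is upper semicontinuous, so each is constant for parameters in a neighborhood of this choice. Consider the degree $D$ forms

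$$\ell^{\,o_j-1}\,\partial^\gamma g_j,\qquad o_j\ge1,\quad|\gamma|=o_j-1 .\tag{4}$$

They vanish at $p(a,t)$ throughout this neighborhood. By Lemma 2, the span of their gradients contains $\hat\nu(a)$.

Move to a point of the neighborhood where this span has its largest dimension $s$, and choose $G_1,\dots,G_s$ from (4) with independent gradients there. On a smaller neighborhood $A'\times O$, these gradients remain a basis of the span.

Fix $a\in A'$. The entries of $G(p(a,t))$ are polynomials in $t$. So are the minors of order $s+1$ of the matrix obtained by appending the row $\hat\nu(a)^T$ to $J(a,t)$. All these polynomials vanish on $O$, hence everywhere. This proves (i) and (ii).

Let $D=2$. As $J$ is then linear in $t$, it suffices to prove (iii) for $t>0$. Put $p=p(a,t)$. There are two kinds of forms in (4).

If $G_i$ is one of the $g_j$, it is nonnegative on $\hat P$ and zero at $p$. Hence $\nabla G_i(p)^Tp'\ge0$ for all $p'\in\hat P$. By (i), the function $a'\mapsto\nabla G_i(p)^Tc_\tau(a')$ attains its minimum value zero at $a$, so its derivative vanishes there.

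Otherwise $G_i=\ell L$ with $L$ linear. Then $L(c_\tau)=0$ on $A'$ by (i), and $\nabla G_i(p)=\ell(p)\nabla L$. The conclusion again follows. ∎

### 2.3. A Matching Lower Bound

The lower bound does not require quadratic costs. For $i=1,\dots,n$, let $f_i$ be a convex function on a convex set $\Gamma_i\subseteq\mathbb R^{d_i}$, with $d_i\ge1$. Let $Z\subseteq\{0,1\}^n$ contain the origin and the unit vectors. Define

$$W=\Big\{(w,x,z):\ z\in Z,\quad x_i\in z_i\Gamma_i\ \ \forall i,\quad w\ge\sum_{i:\,z_i=1}f_i(x_i)\Big\}.$$

**Lemma 4.** *Suppose that each $f_i$ is semialgebraic and strictly convex on some nonempty open box $A_i\subseteq\Gamma_i$. Then every $(k,D)$-formulation of $\operatorname{conv}(W)$ has $(k+1)(D-1)\ge n$.*

*Proof.* Add the coordinate $z_0=1-\sum_iz_i$, so that $m=2+n+\sum_id_i$. Shrink $A_i$ so that $f_i$ is $C^3$ on it, and let $A=\prod_iA_i$.

Let $v_0$ have $z_0=1$ and all other coordinates zero. Let $v_i(a_i)$ have $w=f_i(a_i)$, $x_i=a_i$, $z_i=1$ and all other coordinates zero. The sum of the perspective cuts [11],

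$$\nu(a)^Tv=w-\sum_i\big[\nabla f_i(a_i)^T(x_i-z_ia_i)+f_i(a_i)z_i\big]\ \ge\ 0,$$

is valid and is tight at these points. Apply Lemma 3 and fix $a\in A'$.

Take $t>0$ at which $J(a,t)$ has rank $s$. By (i), its kernel contains $c_0,\dots,c_n$ and the $d_i$ partial derivatives of each $c_i$. The $(x,z_0,z)$ coordinates show that these $m-1$ vectors are independent. Therefore $s\le k+1$.

Now take any $t$ with $t_i=0$, where $i\ge1$. The point $p(a,t)$ does not change when $a_i$ is replaced by a nearby $b\ne a_i$. By (i), $J(a,t)c_i(b)=0$. However,

$$\hat\nu(a)^Tc_i(b)=f_i(b)-f_i(a_i)-\nabla f_i(a_i)^T(b-a_i)>0 .$$

Thus $\hat\nu(a)$ is not in the row space of $J(a,t)$, and by (ii) this matrix has rank less than $s$.

Some $s\times s$ minor of $J(a,t)$ is a nonzero form in $t$ of degree $s(D-1)$. We have shown that it is divisible by $t_1t_2\cdots t_n$. Hence $n\le s(D-1)\le(k+1)(D-1)$. ∎

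Lemmas 1 and 4 give our first main result.

**Theorem 1.** *Let $q_i>0$ and $0\le l_i<u_i$ for all $i$. Then $\operatorname{conv}(Q)$ has a $(k,D)$-formulation if and only if $(k+1)(D-1)\ge n$.*

## 3. The Union of Two Convex Quadratic Sets

We now let an indicator variable choose between two quadratic functions $f_0,f_1$ with positive definite Hessians:

$$F=\{(w,x,z)\in\mathbb R\times\mathbb R^n\times\{0,1\}:\ w\ge f_z(x)\}.$$

Let $\beta_1\le\dots\le\beta_n$ be the generalized eigenvalues of the Hessians, that is, the eigenvalues of $(\nabla^2f_1)^{-1}\nabla^2f_0$. Put $B=\operatorname{diag}(\beta)$. By subtracting affine functions of $z$ from $x$ and $w$, and changing basis in $\mathbb R^n$, we may assume that $f_0(x)=x^Tx$ and $f_1(x)=x^TB^{-1}x$. Such changes affect neither $k$ nor $D$.

It is convenient to describe the hull for any number of functions. For positive definite matrices $R_0,\dots,R_T$, let $R(z)=\sum_\tau z_\tau R_\tau$ and

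$$H(R_0,\dots,R_T)=\Big\{(w,x,z):\ z\in\mathbb R^{T+1}_+,\ \ \sum_\tau z_\tau=1,\ \ w\ge x^TR(z)^{-1}x\Big\}.$$

For $a\in\mathbb R^n$, with $e_\tau$ denoting a unit vector, define

$$v_\tau(a)=(a^TR_\tau a,\ R_\tau a,\ e_\tau),\qquad \nu(a)^Tv=w-2a^Tx+a^TR(z)a .\tag{5}$$

The nonlinear inequality defining $H$ holds if and only if $\nu(a)^Tv\ge0$ for all $a$, so $H$ is convex. A point satisfying it with equality is $\sum_\tau z_\tau v_\tau(a)$ for $a=R(z)^{-1}x$. Hence $H$ is the convex hull of the union of the sets $\{w\ge x^TR_\tau^{-1}x,\ z=e_\tau\}$, and (5) is a family of supports.

In particular, $\operatorname{conv}(F)=H(I,B)$, where $z_0=1-z$ and $z_1=z$.

### 3.1. A Formulation with Few Variables

The inequality defining $H(I,B)$ is $w\ge\sum_ix_i^2/(z_0+\beta_iz_1)$. Terms with equal $\beta_i$ can share a cone. Our construction spends a few variables to create many equal eigenvalues.

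We use the real symmetric form of a theorem of Fan and Pall [8]. Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_{n+r})$ with $\sigma_1\le\dots\le\sigma_{n+r}$. If $\sigma_i\le\beta_i\le\sigma_{i+r}$ for $i=1,\dots,n$, then there is a real $(n+r)\times n$ matrix $V$ with $V^TV=I$ and $V^T\Sigma V=B$.

**Lemma 5.** *Let $r\ge0$ and $h\ge1$ be integers with $n-1\le(r+1)(h-1)$. There are a positive definite diagonal matrix $\Sigma$ of order $n+r$ with at most $h$ distinct diagonal entries, and an orthogonal matrix $[V\ V']$, such that $V^T\Sigma V=B$.*

*Proof.* For $i=1,\dots,n+r$, put

$$j(i)=1+(r+1)\Big\lfloor\frac{i-1}{r+1}\Big\rfloor,\qquad\sigma_i=\beta_{\min\{n,\,j(i)\}} .$$

Since $i-r\le j(i)\le i$, we have $\sigma_i\le\beta_i\le\sigma_{i+r}$ for $i\le n$. The function $j$ takes $1+\lceil (n-1)/(r+1)\rceil\le h$ values. Apply the theorem of Fan and Pall, and complete $V$ to an orthogonal matrix. ∎

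**Lemma 6.** *If $n\le\phi(k,D)$, then $H(I,B)$ has a $(k,D)$-formulation. For $D=2$ it can be taken to be an SOC formulation.*

*Proof.* Choose $r$ and $s$ attaining the maximum in (1), and apply Lemma 5 with $h=s(D-1)$. For a positive definite matrix $M$,

$$x^T(V^TMV)^{-1}x=\min\{\xi^TM^{-1}\xi:\ V^T\xi=x\}.$$

Take $M=z_0I+z_1\Sigma$, so that $V^TMV=z_0I+z_1B$. The solutions of $V^T\xi=x$ are $\xi=Vx+V'u$ with $u\in\mathbb R^r$.

Split $\xi$ into blocks $\xi_j$, one for each distinct diagonal entry $\bar\sigma_j$ of $\Sigma$. Then $H(I,B)$ is the projection of the convex set given by $0\le z_1\le1$ and

$$w\ \ge\ \sum_j\frac{\|(Vx+V'u)_j\|^2}{z_0+\bar\sigma_jz_1}.\tag{6}$$

Divide the terms of (6) into at most $s$ groups of size at most $D-1$. Write $w$ as a sum with one part for each group, using at most $s-1$ further variables, and bound each part below by the sum of its terms.

The denominators are positive, so clearing them does not change the solution set. The resulting inequalities have degree at most $D$, and for $D=2$ they are rotated SOC constraints. We have used at most $r+s-1=k$ additional variables. ∎

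### 3.2. Focal Points

The curved boundary of $H(I,B)$ is a union of segments $[v_0(a),v_1(a)]$. When a segment is extended to a projective line, infinitesimally close lines meet it at certain points outside the hull. We show that a formulation can account for only a limited number of these points.

Consider a family of supports with $T=1$, and let $v(a,t)=t_0v_0(a)+t_1v_1(a)$. Call $t\in\mathbb R^2\setminus\{0\}$ *focal at $a$* if there is a direction $\alpha$ such that

$$\partial_\alpha v(a,t)=0\qquad\text{and}\qquad\partial_\alpha\nu(a)\notin\mathbb R\,\nu(a).$$

Note that $\partial_\alpha v(a,t)$ is always orthogonal to $\nu(a)$, because $a'\mapsto\nu(a)^Tv_\tau(a')$ is minimized at $a$.

**Lemma 7.** *Suppose that $K$ has a family of supports with $T=1$ such that, for every $a\in A$:*

*(a) for some $t$, the vectors $v_0(a)$, $v_1(a)$ and $\partial_\alpha v(a,t)$, over all $\alpha$, span $\nu(a)^\perp$;*

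*(b) at least $N$ pairwise nonparallel vectors $t$ are focal at $a$.*

*Then every $(k,D)$-formulation of $K$ has $N\le\phi(k,D)$.*

*Proof.* Apply Lemma 3, fix $a\in A'$, and omit $a$ from the notation. Throughout, $t\ne0$. We construct a nonzero form in $t$ of degree at most $\phi(k,D)$ that vanishes at every focal $t$.

*Step 1: the Jacobian.* Let $Y=\{0\}\times\mathbb R^k$ and $X=Y+\mathbb R\hat\nu$. Let $J_X(t)$ be the $s\times(k+1)$ matrix of the restriction of $J(t)$ to $X$. Put $L(t)=\ker J(t)$. Let $\mathcal T(t)\subseteq L(t)$ be the span of $c_0$, $c_1$ and the vectors $\partial_\alpha p(a,t)$.

Call $t$ *generic* if $J(t)$ has rank $s$ and the spanning condition in (a) holds at $t$. This excludes only finitely many lines. For generic $t$ we have $\mathcal T(t)+X=\mathbb R^{m+k}$, so $J_X(t)$ has rank $s$. Thus $r=k+1-s$ is nonnegative.

The $s\times s$ minors of $J_X(t)$ are forms of degree $\bar\delta=s(D-1)$. Let $\Delta$ be their greatest common divisor, and let $\delta\le\bar\delta$ be its degree. Call $t$ *regular* if $\Delta(t)\ne0$. Since these are forms in two variables, $t$ is regular exactly when $J_X(t)$ has rank $s$.

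For regular $t$, Lemma 3(ii) gives $L(t)\subseteq\hat\nu^\perp$. Hence

$$U(t):=L(t)\cap X=L(t)\cap Y$$

has dimension $r$. The projection of $L(t)$ to $\mathbb R^m$ has dimension $m+k-s-r=m-1$, so it equals $\nu^\perp$.

*Step 2: the Hessian of the Lagrangian.* For regular $t$ there is a unique $\lambda(t)$ with $J(t)^T\lambda(t)=\hat\nu$. By Cramer's rule applied to the restriction of this system to $X$, the product of $\lambda$ with any $s\times s$ minor of $J_X$ is polynomial in $t$. Therefore $\Delta\lambda$ is polynomial.

As $\lambda$ is homogeneous of degree $1-D$, the entries of

$$S(t)=\Delta(t)\sum_{j=1}^s\lambda_j(t)\,\nabla^2G_j(p(a,t))$$

are forms of degree $\delta-1$.

By Lemma 3(ii), $\lambda=(JJ^T)^{-1}J\hat\nu$ also solves $J^T\lambda=\hat\nu$ for all parameters near $(a,t)$. Differentiate this identity with respect to $t_\tau$ and to $a$. For regular $t$ and $u\in L(t)$, we obtain

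$$u^TS(t)\,c_\tau=0,\qquad u^TS(t)\,\partial_\alpha p=\Delta(t)\,u^T\partial_\alpha\hat\nu .\tag{7}$$

The last expression is zero for $u\in Y$. Hence $U(t)$ and $\mathcal T(t)$ are orthogonal with respect to $S(t)$.

*Step 3: a rank drop at focal points.* For regular $t$, let $\rho(t)$ and $\rho'(t)$ be the ranks of the bilinear form $S(t)$ on $U(t)\times U(t)$ and on $U(t)\times L(t)$, respectively. For generic $t$ we have $L(t)=\mathcal T(t)+U(t)$, and so $\rho(t)=\rho'(t)$.

Let $\rho^*\le r$ be the maximum of $\rho'$ over regular $t$. The spaces $U(t)$ and $L(t)$ vary continuously there, so the maximum is attained on an open set. Thus $\rho(t^*)=\rho^*$ for some generic $t^*$.

Suppose that $t$ is regular and focal, with direction $\alpha$. The vector $\omega=\partial_\alpha p(a,t)$ projects to zero in $\mathbb R^m$, so it lies in $U(t)$. By (7), it is $S(t)$-orthogonal to $U(t)$. It is not $S(t)$-orthogonal to $L(t)$, because $L(t)$ projects onto $\nu^\perp$ and $\partial_\alpha\nu\notin\mathbb R\nu$. Consequently

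$$\rho(t)<\rho'(t)\le\rho^*\qquad\text{for every regular focal }t.\tag{8}$$

*Step 4: counting.* If $\rho^*=0$, then by (8) every focal $t$ is a zero of $\Delta$. Hence $N\le\bar\delta\le\phi(k,D)$.

Assume $\rho^*\ge1$. Choose a $\rho^*$-dimensional subspace of $U(t^*)$ on which $S(t^*)$ is nondegenerate. Let $X'$ be its sum with a complement of $U(t^*)$ in $X$, so that $\dim X'=s+\rho^*$. Restrict $S$ and $J$ to the fixed space $X'$, and put

$$\Theta(t)=\det\begin{pmatrix}S_{X'}(t)&J_{X'}(t)^T\\ J_{X'}(t)&0\end{pmatrix}.$$

This determinant is nonzero exactly when $J_{X'}(t)$ has rank $s$ and $S(t)$ is nondegenerate on its kernel. Thus $\Theta(t^*)\ne0$. At a regular $t$, the condition $\Theta(t)\ne0$ implies $\rho(t)\ge\rho^*$. By (8), $\Theta$ vanishes at every regular focal $t$.

Expand $\Theta$ along its last $s$ rows and last $s$ columns. Each term is, up to sign, a product of two $s\times s$ minors of $J_{X'}$ and one $\rho^*\times\rho^*$ minor of $S_{X'}$. The maximal minors of $J_{X'}$ are constant linear combinations of those of $J_X$. Hence $\Theta$ is a form of degree $2\bar\delta+\rho^*(\delta-1)$ that is divisible by $\Delta^2$.

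The nonzero form $\Theta/\Delta$ therefore vanishes at every focal $t$, regular or not. It follows that

$$N\le2\bar\delta+(\rho^*-1)\delta-\rho^*\le1+(\rho^*+1)(\bar\delta-1)\le1+(r+1)(\bar\delta-1)\le\phi(k,D).\qquad∎$$

This bound matches the construction exactly.

**Theorem 2.** *Let $f_0,f_1$ be quadratic functions on $\mathbb R^n$ with positive definite Hessians.*

*(i) If $n\le\phi(k,D)$, then $\operatorname{conv}(F)$ has a $(k,D)$-formulation. In particular, for $n\ge2$ it has an SOC formulation with $\lceil2\sqrt{n-1}\,\rceil-1$ additional variables.*

*(ii) If $\beta_1,\dots,\beta_n$ are distinct, then every $(k,D)$-formulation has $n\le\phi(k,D)$. In particular, the number in (i) is then the minimum over all formulations of degree two.*

*Proof.* For $n\ge2$, the condition $n\le\phi(k,2)$ is equivalent to $k+1\ge2\sqrt{n-1}$. Part (i) is therefore Lemma 6.

For (ii), use the family (5) with $R_0=I$ and $R_1=B$. We have

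$$\frac{\partial v(a,t)}{\partial a_i}=(t_0+\beta_it_1)\,(2a_i,\ e_i,\ 0,\ 0).$$

At $t=(1,0)$ these $n$ vectors, together with $v_0$ and $v_1$, are independent. As $m=n+3$, condition (a) of Lemma 7 holds.

The $w$-coordinate of $\nu$ is 1, whereas $\partial\nu/\partial a_i$ is nonzero and has $w$-coordinate 0. Hence $t=(\beta_i,-1)$ is focal for each $i$, and (b) holds with $N=n$. ∎

Convexity of the lifted set is essential in (ii). After clearing denominators, the inequality defining $H(I,B)$ has degree at most two in $(w,x)$ and at most $n$ in $z$. Introduce $z^2,z^4,z^8,\dots$ as new variables by quadratic equations. Every power of $z$ up to $z^n$ is then a product of $O(\log n)$ variables. This gives a nonconvex system with $k,D=O(\log n)$, which Theorem 2 rules out for convex systems when $n$ is large.

### 3.3. Two Ellipsoids

The same behavior occurs for bounded sets. Let $E(B)=\{x:x^TB^{-1}x\le1\}$. Suppose that an indicator variable chooses between two full-dimensional ellipsoids in $\mathbb R^n$. After the affine changes used above, the convex hull is

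$$C(B)=\{(x,z_0,z_1):\ z\ge0,\ \ z_0+z_1=1,\ \ x\in z_0E(I)+z_1E(B)\},$$

with $B=\operatorname{diag}(\beta)$ positive definite.

**Theorem 3.** *The set $C(B)$ has an SOC formulation with at most $2\sqrt n+O(n^{1/4})$ additional variables. If $n\ge2$ and the $\beta_i$ are distinct, then every $(k,2)$-formulation has $k\ge2\sqrt{n-2}-1$.*

*Proof.* Let $\kappa(n)$ be the least number of additional variables that suffices for an SOC formulation of every $C(B)$ with $B$ of order at most $n$. The constraints $\|x-y\|\le z_0$ and $\|B^{-1/2}y\|\le z_1$ give $\kappa(n)\le n$.

Take $r,h,\Sigma,V,V'$ as in Lemma 5. Comparing support functions shows that $V^T$ maps the unit ball onto $E(I)$, and $E(\Sigma)$ onto $E(B)$. Hence $(x,z)\in C(B)$ if and only if $(Vx+V'u,z)\in C(\Sigma)$ for some $u\in\mathbb R^r$.

Let $\bar\Sigma$ be the diagonal matrix of the distinct diagonal entries of $\Sigma$, and split $\xi$ into the corresponding blocks. We claim that

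$$(\xi,z)\in C(\Sigma)\iff\exists\,\eta:\ \ \|\xi_j\|\le\eta_j\ \ \forall j,\quad(\eta,z)\in C(\bar\Sigma).$$

If $\xi=\xi'+\xi''$ with $\xi'\in z_0E(I)$ and $\xi''\in z_1E(\Sigma)$, take $\eta_j=\|\xi'_j\|+\|\xi''_j\|$. Conversely, given a corresponding decomposition $\eta=\eta'+\eta''$, take $\xi'_j=(\eta'_j/\eta_j)\xi_j$ and $\xi''_j=(\eta''_j/\eta_j)\xi_j$, with both zero if $\eta_j=0$. This proves the claim.

Thus $\kappa(n)\le r+h+\kappa(h)$. Taking $r+1=h-1=\lceil\sqrt n\,\rceil$ gives

$$\kappa(n)\le2\lceil\sqrt n\,\rceil+\kappa(\lceil\sqrt n\,\rceil+1).$$

Applying this twice and then using $\kappa(h)\le h$ proves the upper bound.

For the lower bound, let $a\in(1,2)^n$, $h_0(a)=\|a\|$ and $h_1(a)=\sqrt{a^TBa}$. Then $v_\tau=(\nabla h_\tau,e_\tau)$ and $\nu=(-a,h_0,h_1)$ form a family of supports, with $m=n+2$. We have

$$h_0\nabla^2h_0=I-\frac{aa^T}{a^Ta},\qquad h_1\nabla^2h_1=B-\frac{Baa^TB}{a^TBa}.$$

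The first matrix has rank $n-1$, so condition (a) of Lemma 7 holds at $t=(1,0)$.

The equation $\sum_i\beta_ia_i^2/(\beta_i-\theta)=0$ has a root $\theta$ between each two consecutive $\beta_i$. For such a root let $\alpha=(B-\theta I)^{-1}a$. Then $a^TB\alpha=0$ and $B\alpha=\theta\alpha+a$, so $\theta a^T\alpha=-a^Ta$. It follows that

$$h_1\nabla^2h_1\,\alpha=\theta\alpha+a=\theta\,h_0\nabla^2h_0\,\alpha .$$

Also $\alpha\notin\mathbb Ra$, since $\alpha\ne0$ and $a^TB\alpha=0$. Therefore $t=(-\theta h_0,h_1)$ is focal. Lemma 7 gives $n-1\le\phi(k,2)$, which implies the stated bound. ∎

## 4. The Union of Three Convex Quadratic Sets

Section 3 used the simultaneous diagonalization of two matrices. With three matrices, failure to commute forces additional variables.

**Theorem 4.** *Let $R_0,R_1,R_2$ be positive definite matrices of order $n$. Every $(k,2)$-formulation of $H(R_0,R_1,R_2)$ satisfies*

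$$2k\ \ge\ \operatorname{rank}\big(R_1R_0^{-1}R_2-R_2R_0^{-1}R_1\big).$$

*In particular, $k\ge\lfloor n/2\rfloor$ for all such triples outside a proper algebraic subset.*

*Proof.* Apply Lemma 3 to (5). Fix $a\in A'$ and $t>0$ such that $J=J(a,t)$ has rank $s$. Let $J^T\lambda=\hat\nu$ and $S=\sum_j\lambda_j\nabla^2G_j$. Let $C_\tau$ be the Jacobian of $c_\tau$, and put $C=\sum_\tau t_\tau C_\tau$ and $R=R(t)$.

By Lemma 3(iii), $c_1^T\nabla^2G_j\,\partial_\alpha c_2=0$ throughout $A'$. The matrix $\nabla^2G_j$ is constant, so differentiating in a direction $\alpha'$ gives

$$(\partial_{\alpha'}c_1)^T\nabla^2G_j\,\partial_\alpha c_2=-c_1^T\nabla^2G_j\,\partial_{\alpha'}\partial_\alpha c_2 .$$

The right side is symmetric in $\alpha$ and $\alpha'$. Hence $C_1^TSC_2$ is symmetric.

As in (7), we have $u^TSC\alpha=u^T\partial_\alpha\hat\nu$ for $u\in\ker J$. With (5), this gives $C^TSC=-2R$.

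Put $Y_\tau=C_\tau-CR^{-1}R_\tau$. By (5), its first $m$ rows vanish, so it has rank at most $k$. By Lemma 3(iii), its columns lie in $\ker J$. Therefore $Y_\tau^TSC=0$, and

$$C_1^TSC_2=-2R_1R^{-1}R_2+Y_1^TSY_2 .$$

Subtracting the transpose shows that $\Omega(t)=R_1R^{-1}R_2-R_2R^{-1}R_1$ has rank at most $2k$.

It remains to show that $\Omega(t)$ has the same rank for all $t\ge0$ with $t_0>0$. Consider the following system in $b_0,b_1,b_2\in\mathbb R^n$, which does not involve $t$:

$$R_\tau b_{\tau'}=R_{\tau'}b_\tau\qquad(0\le\tau<\tau'\le2).\tag{9}$$

If (9) holds and $b=\sum_\tau t_\tau b_\tau$, then $b_\tau=R^{-1}R_\tau b$, and so $\Omega(t)b=0$.

Conversely, let $\Omega(t)b=0$ and put $b_\tau=R^{-1}R_\tau b$. Then $\sum_\tau t_\tau b_\tau=b$ and $R_1b_2=R_2b_1$. For $\tau=1,2$ we get $0=Rb_\tau-R_\tau b=t_0(R_0b_\tau-R_\tau b_0)$, so (9) holds.

Thus $\ker\Omega(t)$ is isomorphic to the solution space of (9). Taking $t=(1,0,0)$ proves the inequality.

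Finally, let $R_0=I$, and let $R_1,R_2$ be block diagonal with $\lfloor n/2\rfloor$ pairs of noncommuting positive definite $2\times2$ blocks. The rank is then $2\lfloor n/2\rfloor$. It is therefore at least this large outside a proper algebraic subset. ∎

## 5. Connections to Earlier Work

### 5.1. Formulations of Unions

The construction of Ceria and Soares [4] copies the continuous variables for each member of a union. Gusev and Bernal Neira [13] give exact hull reformulations of this type for quadratic disjunctions. Formulations without copies are known for a point and a convex set [12], for monotone on/off constraints [14], and for several families treated by Vielma [18], including homothetic sets. Theorem 2(i) and the upper bound in Theorem 3 require no relation between the two sets.

The lower bound of Conforti, Di Summa and Faenza [5] counts faces of polytopes and relies on a limit on the number of inequalities. Our lower bounds instead limit the degree and hold for any finite number of inequalities.

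### 5.2. Lower Bounds and Techniques

Fawzi [9], Averkov [3] and Saunderson [16] rule out lifts of certain convex sets over products of simple cones. The quadratic hulls studied here all have SOC lifts, so those obstructions do not apply. Fawzi and Safey El Din [10] use optimality conditions and Bézout's theorem to bound the size of a semidefinite lift in terms of the logarithm of an algebraic degree. We also use optimality conditions, but count degrees only along the linear span of a few lifted points.

Several ingredients come from other subjects.

- Focal points, and their relation to singularities, are classical in the geometry of ruled varieties [2]. The tangent space calculation in Lemma 4 is a case of Terracini's lemma.
- Bordering a symmetric matrix to reduce its number of distinct eigenvalues, as in Lemma 5, is studied by Abiad et al. [1].
- The commutator in Theorem 4 is the one in Strassen's lower bound for tensor rank [17]. It also bounds the size of commuting extensions of matrices [6].
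- The aggregation (3) is modeled on the description of the semidefinite cone by sums of principal minors; see [15].

## 6. Applications

We return to the three applications in [12]. Each contains a substructure of the form $W$. Its hull is described by

$$z\in\operatorname{conv}(Z),\qquad x_i\in z_i\Gamma_i,\qquad w\ge\sum_iz_if_i(x_i/z_i),$$

where terms with $z_i=0$ are zero. Indeed, once the ratios $x_i/z_i$ are fixed, both $x$ and the last sum are linear in $z$, so a decomposition of $z$ over $Z$ gives a decomposition of the point.

In each application one term needs one rotated cone. The last term can be bounded by $w$ minus the others, so one variable fewer than the number of terms suffices. By Lemma 4, this is the exact minimum in degree two.

*Facility location.* Let $f_i(x_i)=\sum_jq_{ij}x_{ij}^2$ on the unit cube, with $q_{ij}>0$. The minimum is the number of facilities minus one, whatever the number of customers. The formulation in [12] uses one variable for each facility–customer pair.

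*Network design.* The congestion on an arc is $f(x)=rx/(1-x/u)$ on $[0,u)$, with $r,u>0$. Its perspective is $rx+rx^2/(uz-x)$. For the epigraph of total congestion, the minimum is the number of arcs minus one.

*Portfolio selection.* For the separable part of the risk, with positive diagonal coefficients and $0\le l_i<u_i$, the minimum is the number of assets minus one. This remains true under a cardinality constraint that permits at least one asset.

These statements concern the substructures before the demand, flow conservation or budget constraints are imposed.

## 7. Conclusions

We have determined the exact trade-off between degree and additional variables in convex formulations of $\operatorname{conv}(Q)$, and of the hull of two strictly convex quadratics with distinct generalized eigenvalues. In the first case, the usual perspective reformulation is within one variable of optimal in degree two. In the second, the standard formulation can be reduced from $n+1$ additional variables to about $2\sqrt n$, and no further.

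The lower bounds concern exact convex formulations only. For repeated eigenvalues, the proof of Theorem 2(ii) gives a bound in terms of the number of distinct ones, but we have not determined the exact minimum. We also make no claim about running times. The matrix $V$ in (6) may be dense, and whether the smaller formulation is faster in branch-and-bound remains to be tested.
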